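# A SHORT PROOF OF THE EXPLICIT SOLUTION OF LINEAR FRACTIONAL INTERVAL PROGRAMS OF FULL ROW RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Cooper explicitly solved the problem of maximizing a ratio of affine functions subject to $a\le Ax\le b$, where $A$ has full row rank and the ratio is not constant on the constraint set. We give a short proof of their entire result, including denominators which vanish or change sign. Every infinite value is exhibited along a single segment or line. Their separate cases for denominators of one sign become one stopping rule, verified by one inequality and one sum of non-negative terms. No canonical form, equivalent linear program, Farkas–Minkowski lemma, induction or compactness argument is required.

## I. Introduction:

Ratios of affine functions serve as objectives in attrition games [11], in Markovian decision problems [7] and, recently, in the verification of neural networks [14]. A. Charnes and W. W. Cooper [4] reduced their optimization under linear constraints to linear programming. In [5] they combined that reduction with duality and the Farkas–Minkowski lemma to obtain an explicit solution for interval constraints of full row rank. Linear objectives under such constraints had been treated by A. Ben-Israel and Charnes [1].

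Our purpose is a simpler proof of the solution in [5], using only elementary linear algebra. Earlier simplifications, and the limits of our comparison with them, are discussed in the Conclusion.

Let $A$ be an $m\times n$ matrix of rank $m$, let $a\le b$ be finite vectors, and put

$$X=\{x: a\le Ax\le b\},\qquad R(x)=\frac{N(x)}{D(x)}=\frac{c^Tx+c_0}{d^Tx+d_0}. \tag{1.1}$$

We seek

$$R^*=\sup\{R(x): x\in X,\ D(x)\ne0\}, \tag{1.2}$$

together with the maximizing points when $R^*$ is finite. We assume that $R$ takes at least two values on $X$.¹ After changing the signs of both $N$ and $D$ if necessary, we may also assume that $D$ is positive somewhere on $X$. In the terminology of [5], $D$ is then *bisignant* if it is also negative somewhere on $X$, and *unisignant* if $D\ge0$ throughout $X$.

The principal situation is that in which $c$ and $d$ lie in the row space of $A$:²

$$c=A^T\alpha,\qquad d=A^T\beta. \tag{1.3}$$

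Then $N$ and $D$ depend only on $y=Ax$. By the rank assumption, $y$ ranges over the whole box $a\le y\le b$. Keeping the same letters, we write

$$N(y)=c_0+\sum_{j=1}^m\alpha_jy_j,\qquad D(y)=d_0+\sum_{j=1}^m\beta_jy_j. \tag{1.4}$$

Section II shows that a bisignant denominator gives $R^*=\infty$. Section III finds $R^*$ for every unisignant denominator, under (1.3), by one pass through the sorted ratios $\alpha_j/\beta_j$. Section IV shows that $R^*=\infty$ when (1.3) fails, and assembles the theorem. Examples follow, and an Addendum matches the theorem with the table of solutions in [5].

¹ This is used only for bisignant denominators. If all $a_j<b_j$, then $X$ has interior points and the assumption just says that $R$ is not identically constant. If some $a_j=b_j$, constancy must be judged on $X$, as is shown by $R=x_2/x_1$ with $-1\le x_1\le1$, $0\le x_2\le0$.

² This is the condition $c^TP=d^TP=0$ of [5]. There $P=I-A^{\#}A$ for a right inverse $A^{\#}$, so the range of $P$ is the null space of $A$. When the condition holds, $\alpha^T=c^TA^{\#}$ and $\beta^T=d^TA^{\#}$.

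## II. Bisignant Denominators:

Let $p,w\in X$ with $D(p)\neq0$ and $D(w)=0$. For $\lambda\ge0$ the point $(p+\lambda w)/(1+\lambda)$ lies in $X$, by convexity. Since $N$ and $D$ are affine,

$$R\left(\frac{p+\lambda w}{1+\lambda}\right)=R(p)+\lambda\,\frac{N(w)}{D(p)}. \tag{2.1}$$

As $\lambda$ may be arbitrarily large, we have:

**Lemma 1:** *If $p,w\in X$, $D(w)=0$ and $N(w)D(p)>0$, then $R^*=\infty$.*

Now let $D$ be bisignant. There are $p,p'\in X$ with

$$D(p)>0>D(p'),\qquad R(p)\ne R(p'). \tag{2.2}$$

Otherwise every value of $R$ where $D>0$ would equal every value where $D<0$, and $R$ would be constant.

Let $w$ be the point strictly between $p$ and $p'$ at which $D=0$. The affine function $N-R(p)D$ is zero at $p$ and non-zero at $p'$. It is therefore non-zero at $w$, where it equals $N(w)$. One of $D(p)$, $D(p')$ has the sign of $N(w)$, so Lemma 1 applies. Thus:

**Lemma 2:** *If $D$ is bisignant and $R$ is not constant on $X$, then $R^*=\infty$.*

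Neither lemma requires (1.3). When (1.3) does hold, bisignancy can be read from the data, since

$$\min_X D=d_0+\sum_j\min(\beta_ja_j,\beta_jb_j),\qquad \max_X D=d_0+\sum_j\max(\beta_ja_j,\beta_jb_j). \tag{2.3}$$

## III. Unisignant Denominators:

Assume (1.3), and let $D\ge0$ on $X$. Number the rows of $A$ so that $\beta_j\ne0$ exactly for $j\le k$, and so that the ratios $\gamma_j=\alpha_j/\beta_j$ satisfy

$$\gamma_1\ge\dots\ge\gamma_k.$$

Put $\gamma_{k+1}=-\infty$. Name the two ends of $[a_j,b_j]$ as $e_j$ and $f_j$ in such a way that, for all $y_j$ in this interval,

$$\beta_je_j\le\beta_jy_j\le\beta_jf_j\quad(j\le k),\qquad \alpha_jy_j\le\alpha_je_j\quad(j>k). \tag{3.1}$$

For $q=0,\dots,k$, consider the vertex

$$y^q=(f_1,\dots,f_q,e_{q+1},\dots,e_m),$$

and write $N_q=N(y^q)$, $D_q=D(y^q)$. With $\delta_j=|\beta_j|(b_j-a_j)$ we have

$$N_q=N_0+\sum_{j=1}^q\gamma_j\delta_j,\qquad D_q=D_0+\sum_{j=1}^q\delta_j, \tag{3.2}$$

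where $D_0=\min_X D\ge0$ and $D_k=\max_X D>0$.

Put $u^q=N_q/D_q$. When $D_q=0$, read this as $+\infty$ if $N_q>0$ and as $-\infty$ if $N_q\le0$. The procedure is then the same in all cases:

$$\text{Let } s \text{ be the first of } q=0,1,\dots,k \text{ for which } u^q\ge\gamma_{q+1}. \tag{3.3}$$

Such an $s$ exists because $q=k$ passes the test. We show that $R^*=u^s$.

If $D_s=0$, then $s<k$, so $\gamma_{s+1}$ is finite and (3.3) forces $N_s>0$. Apply Lemma 1 with $Aw=y^s$ and any $p\in X$ having $D(p)>0$. It gives $R^*=\infty=u^s$.

Suppose then that $D_s>0$, and write $u=u^s$. If $s\ge1$, the test failed at $s-1$. Hence, whether $D_{s-1}$ is positive or zero,

$$N_s-\gamma_sD_s=N_{s-1}-\gamma_sD_{s-1}\le0, \tag{3.4}$$

the equality coming from (3.2). This says that $u\le\gamma_s$. Together with (3.3), it gives $\gamma_j\ge u$ for $1\le j\le s$ and $\gamma_j\le u$ for $s<j\le k$.

The affine function $uD-N$ vanishes at $y^s$. It therefore equals $\sum_j(\alpha_j-u\beta_j)(y^s_j-y_j)$, that is,

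$$
\begin{aligned}
uD(y)-N(y)={}&\sum_{j\le s}(\gamma_j-u)\,\beta_j(f_j-y_j)\\
&+\sum_{s<j\le k}(u-\gamma_j)\,\beta_j(y_j-e_j)+\sum_{j>k}\alpha_j(e_j-y_j).
\end{aligned}\tag{3.5}
$$

By (3.1), every term is non-negative on the box. Hence $R(y)\le u$ wherever $D(y)>0$. Equality holds exactly when all the terms vanish, as they do at $y^s$. Thus $R^*=u^s$.

## IV. $R$ along the Null Space of $A$:

If (1.3) fails, there is a vector $z$ with $Az=0$ for which $c^Tz$ and $d^Tz$ are not both zero. Take $p\in X$ with $D(p)>0$. The whole line $p+\lambda z$ lies in $X$.

If $d^Tz\ne0$, then $D$ takes both signs on this line, and Lemma 2 applies. If $d^Tz=0$, then $c^Tz\ne0$ and

$$R(p+\lambda z)=R(p)+\lambda\,\frac{c^Tz}{D(p)} \tag{4.1}$$

takes every real value. Either way $R^*=\infty$. This completes the proof of the following statement.

**Theorem:** *Let $A$ have full row rank, let $R$ take at least two values on $X$, and let signs be chosen so that $D$ is positive somewhere on $X$.*

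(a) *If (1.3) fails, or if $D$ is bisignant, then $R^*=\infty$.*

(b) *Otherwise $R^*=u^s$, with $s$ given by (3.3). When $u^s$ is finite, it is attained at $x=A^{\#}y^s$ for any right inverse $A^{\#}$ of $A$. The maximizers are then exactly those $x\in X$ with $D(x)>0$ which satisfy $(Ax)_j=y_j^s$ whenever $\alpha_j\ne u^s\beta_j$.*

## V. Examples:

Consider first problem (5.8) of [5]:

$$\max\ \frac{3y_1-4y_3+4}{2y_2},\qquad -1\le y_1\le2,\quad 1\le y_2\le5,\quad 0\le y_3\le1. \tag{5.1}$$

Only $y_2$ enters the denominator, so $k=1$ and the single ratio is $0$. The starting vertex, in the original numbering, is $(2,1,0)$. There $u^0=10/2\ge0$, so $s=0$ and $R^*=5$.

For a vanishing denominator, take

$$\max\ \frac{4y_1+2y_2+c_0}{y_1+y_2+y_3},\qquad 0\le y_j\le1. \tag{5.2}$$

Here $(\gamma_1,\gamma_2,\gamma_3)=(4,2,0)$ and every $\delta_j=1$. With $c_0=-3$ the successive tests are

$$u^0=-\infty<4,\qquad u^1=1<2,\qquad u^2=\tfrac32\ge0.$$

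Thus $R^*=3/2$, attained only at $(1,1,0)$. Identity (3.5) displays the reason:

$$\tfrac32D-N=\tfrac52(1-y_1)+\tfrac12(1-y_2)+\tfrac32y_3. \tag{5.3}$$

With $c_0=0$ the same rule stops at $u^1=4$, and the maximizers are $(t,0,0)$ for $0<t\le1$. With $c_0>0$ it stops at once, with $u^0=\infty$.

## Conclusion:

The solution is that of Charnes and Cooper [5], and two of our steps have counterparts in their argument. Relation (3.4) is their observation that $u^q$ lies between $u^{q-1}$ and $\gamma_q$, with denominators cleared. In this form it is needed only once, and it survives a zero denominator. The coefficients $\gamma_j-u$, $j\le s$, in (3.5) are their optimal dual variables.

Compared with [5], the segment argument of Section II replaces a change of variables, a perturbation argument and two applications of the Farkas–Minkowski lemma. Rule (3.3) replaces four unisignant cases and three pairs of dual programs. Coordinates which are fixed, or absent from the denominator, need not be eliminated beforehand.

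Several other ideas used here are classical. Testing a value $u$ through the function $N-uD$ goes back to J. Isbell and W. Marlow [11], R. Jagannathan [12] and W. Dinkelbach [8]. Sorting coefficient ratios, and recognizing an optimum by its place among them, is standard in hyperbolic 0–1 programming with positive denominator; see [9], [15], [10] and the survey [2]. The behavior of a ratio along a segment is basic to B. Martos [13], and the sign of the denominator was studied by S. Zionts [16].

For positive denominators, the usual short argument first obtains an optimum by compactness and then linearizes there to find a threshold vertex. A recent instance is due to N. Rezazadeh and A. Gholami Davoodi [14]. That route identifies $R^*$ as the best of the $u^q$. It needs a further argument for the stopping rule, and another when $D$ vanishes, since the domain of $R$ is then no longer compact. Starting from the stopping index removes the existence step and both additions, because (3.4) and (3.5) establish existence, value and rule together. Since no limits are taken, the proof also holds over any ordered field, with $R^*=\infty$ meaning that $R$ is unbounded above.

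The work closest in purpose is the note of Charnes, D. Granot and F. Granot [6]. As we recall its abstract, it gives simpler proofs of the results of [5] and finds all optimal solutions, so we do not claim the description of the maximizers as new. W. Bühler [3] also treats fractional interval programs. The texts of these two notes were not available to us. Our claim of greater simplicity therefore rests on the comparisons above and has not been checked against them.

## ADDENDUM

The table records the theorem, under its hypotheses, in the cases distinguished by [5]. As in that paper, coordinates with $a_j=b_j$ are here absorbed into the constants, so that $\delta_j>0$ for $j\le k$. Every row but the first assumes (1.3).

**Summary of Solution**

| Situation | Stopping index | $R^*$ |
|---|---|---|
| (1.3) fails | | $\infty$ |
| $D$ bisignant | | $\infty$ |
| $D_0>0$ | least $s\ge0$ with $u^s\ge\gamma_{s+1}$ | $\dfrac{N_0+\sum_1^s\gamma_j\delta_j}{D_0+\sum_1^s\delta_j}$ |
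| $D_0=0,\ N_0>0$ | $s=0$ | $\infty$ |
| $D_0=0,\ N_0=0$ | $s=1$, since $u^1=\gamma_1\ge\gamma_2$ | $\gamma_1$ |
| $D_0=0,\ N_0<0$ | least $s\ge1$ with $u^s\ge\gamma_{s+1}$ | $\dfrac{N_0+\sum_1^s\gamma_j\delta_j}{\sum_1^s\delta_j}$ |

To recover the notation of [5], first divide $N$ and $D$ by $D_0$ when $D_0>0$. This changes no $\gamma_j$ and no $u^q$. Then put $\gamma_0=N_0$ and $\xi_j=\beta_j(y_j-e_j)$ for $j\le k$. The vertex $y^s$ becomes the solution given there, namely $\xi_j=\delta_j$ for $j\le s$ and $\xi_j=0$ for $s<j\le k$.
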